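\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{aplemma}{Lemma}
\renewcommand{\theaplemma}{A.\arabic{aplemma}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\lR}{l_{\mathrm{R}}}
\newcommand{\lM}{l_{\mathrm{M}}}
\newcommand{\No}{\mathbb{N}_{0}}

\begin{document}

\title{\LARGE \bf Linear Feedback under Random Losses and Independent Jamming: The Exact Threshold and Bounds on Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study almost sure stabilization of an undisturbed linear plant over a channel with random packet losses and an independent jammer. A packet is sent at every step, the actuator applies zero input after a loss, and the random losses form a Markov chain with transition probabilities bounded away from zero. We determine the exact threshold on the jamming ratio, and show that every ratio below it is tolerated by a deterministic time-invariant linear feedback of finitely many past states. The threshold equals one for every controllable plant in which no ratio of distinct unstable eigenvalues is a root of unity. The random losses make this possible: without them, no deterministic controller tolerates the ratio $1/n$ for sufficiently unstable single-input plants of order $n$. For unstable second-order single-input plants that rotate by an irrational multiple of $\pi$, we prove that the least memory needed for the ratio $1-\epsilon$ has order between $\epsilon^{-1}$ and $\epsilon^{-1}\ln^{2}(1/\epsilon)$ as $\epsilon\to0$.
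\end{abstract}

\section{Introduction}

A control loop closed over a wireless link loses packets by accident and, if it is jammed, by design. Jammers are commonly constrained by the fraction of time during which they are active \cite{depersis}. A basic measure of resilience is then the largest fraction under which the plant can be stabilized.

Cetinkaya, Ishii, and Hayakawa \cite{cih} treat the two kinds of losses together. In their model, random losses follow a Markov chain whose conditional failure and success probabilities are at most $p_{1}<1$ and $p_{0}<1$. They show that an independent attacker with ratio $\rho$ produces an overall failure ratio of at most $p_{1}+p_{0}\rho$, and they insert this bound into a Lyapunov condition for a static gain. Their later work \cite{cihlp} reduces the conservatism of the second step by lifting and linear programming. In both analyses the channel enters through its overall failure ratio, so that random losses use up a margin that would otherwise be available against the attacker.

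In this paper we ask how far the guarantee for independent attacks can be improved. We keep the channel and the actuator of \cite{cih}, transmit at every step, and allow the linear feedback to use the last $M$ states in addition to the current one. This is the control law of \cite{cih} for the plant augmented with a delay line. We obtain three results.

First, we identify a number $\rho^{*}$, depending only on the plant, such that every ratio below $\rho^{*}$ is tolerated by a feedback of this form, while no controller tolerates $\rho^{*}$. The design does not involve $p_{0}$ or $p_{1}$. If the plant is controllable and no ratio of distinct unstable eigenvalues is a root of unity, then $\rho^{*}=1$, however large these eigenvalues are. For fixed plant order, a memory polynomial in $1/\epsilon$ then suffices for the ratio $1-\epsilon$. In comparison, for a plant with $m$ inputs and $n>m$ modes, all unstable, the conditions of \cite{cih} require $p_{1}+p_{0}\rho<m/n$ for every $M$.

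Second, we prove that memory is necessary, and we find its growth exponent for unstable second-order single-input plants that rotate by an irrational multiple of $\pi$. This class contains the first example of \cite{cih}. For small $\epsilon$, the least memory exceeds $1/(8\epsilon)-1$ and is $O(\epsilon^{-1}\ln^{2}(1/\epsilon))$.

Third, we show that the improvement is due to the random losses. For sufficiently unstable single-input plants of order $n$ that satisfy the conditions above, the threshold of deterministic feedback is $1/n$ on a channel without random losses. It is $1$ under Bernoulli losses of any probability in $(0,1)$.

Our approach is to design the gains so that certain finite patterns of successful transmissions bring the state exactly to zero. We arrange that every sufficiently dense set of unjammed times contains such a pattern infinitely often. Eventually, the random losses remove precisely the surrounding packets. The difficulty is that a single time-invariant linear filter must implement all the patterns at once, since it has no clock, no coin, and no logic for choosing among them.

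Several related ideas are known. Arbitrarily large attack ratios can be handled by placing a predictor at the actuator \cite{feng}; our actuator has no memory. Randomized transmission times protect consensus against jamming \cite{cihrandom}, and channel noise serves as a source of randomness in coding for arbitrarily varying channels \cite{ahlswede}. The link between zero matrix products and almost sure stability appears in \cite{tsitsiklis}. The closest work on $\rho^{*}$ is that of Jungers, Kundu, and Heemels \cite{jungers}, who use the Skolem--Mahler--Lech theorem to decide controllability under data losses; see also \cite{park} for the role of roots of unity. Our proof that $\rho^{*}$ is not tolerable follows the argument of \cite{jungers}. Their inputs, however, may depend on the whole future loss sequence. To our knowledge, it was not known that a fixed causal linear feedback can approach this open-loop limit, or how much memory this takes.

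These results concern the limits of almost sure stabilization. The waiting times and transients of our controllers can be extremely large, and we make no claim about moment stability or disturbances.

Section~II gives the model and defines $\rho^{*}$. Section~III constructs the controllers, and Section~IV proves the lower bounds. Two examples follow in Section~V, and Section~VI closes with open questions.

We write $\No$ for the nonnegative integers, $e_{i}$ for the standard basis vectors, and $\|\cdot\|$ for the Euclidean norm and its induced norm. Intervals of time contain integers only. The lower and upper densities of $S\subset\No$ are the lower and upper limits of $|S\cap[0,k)|/k$.

\section{Networked Control Problem and the Critical Jamming Ratio}

In this section we specify the closed loop and the channel, and introduce the threshold.

\subsection{Networked Control System}

The plant and the control law are
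\begin{align}
x(t+1)&=Ax(t)+Bu(t),\quad t\in\No,\label{eq:plant}\\
u(t)&=(1-l(t))\sum_{j=0}^{M}K_{j}x(t-j),\label{eq:law}
\end{align}
where $x(t)\in\mathbb{R}^{n}$, $u(t)\in\mathbb{R}^{m}$, and $l(t)\in\{0,1\}$ equals $1$ when the packet exchange at time $t$ fails. We call $M$ the \emph{memory}. The past states are stored at the sensor and included in its packet. The case $M=0$ is the law of \cite{cih} with an exchange attempted at every step.

Throughout, $A$ has no eigenvalue in the open unit disc and $B$ has full column rank. Remark~\ref{rem:stable} removes these restrictions. With $B^{+}$ a left inverse of $B$, we have
\begin{align}
u(t-d)=B^{+}\big(x(t-d+1)-Ax(t-d)\big)\label{eq:recover}
\end{align}
for $t\geq d\geq1$. Hence (\ref{eq:law}) can use the applied inputs $u(t-1),\ldots,u(t-M)$ without acknowledgements. Whenever a past input appears in a control law, it stands for the right-hand side of (\ref{eq:recover}).

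Let $\xi(t)$ collect $x(t),\ldots,x(t-M)$, and let $\Phi(t)$ be the random matrix with $\xi(t)=\Phi(t)\xi(0)$. By linearity, almost sure asymptotic stability in the sense of \cite[Def.~3.1]{cih} is equivalent to $\Phi(t)\to0$ almost surely.

\subsection{Network Characterization}

We have $l(t)=\max\{\lR(t),\lM(t)\}$, where the binary processes $\lR$ and $\lM$ indicate random and malicious losses.

\begin{assumption}\label{as:random}
The process $\lR$ is a possibly time-inhomogeneous Markov chain. Its probabilities of transition into the states $0$ and $1$ are at most $p_{0}<1$ and $p_{1}<1$, respectively.
\end{assumption}

\begin{assumption}\label{as:attack}
The process $\lM$ is independent of $\lR$, and $\limsup_{k\to\infty}\frac{1}{k}\sum_{t=0}^{k-1}\lM(t)\leq\rho$ almost surely.
\end{assumption}

Both assumptions follow from the hypotheses of \cite[Prop.~2.4]{cih}, with $\rho$ in place of the attack ratio $\rho_{\mathrm{M}}$ used there. The attacker may know the plant and the gains. Observe that every transition of $\lR$ has probability at least
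\begin{align*}
\vartheta\triangleq1-\max\{p_{0},p_{1}\}>0.
\end{align*}

\begin{definition}
A feedback \emph{tolerates} the ratio $\rho$ if the closed loop is almost surely asymptotically stable for all $\lR$ and $\lM$ satisfying Assumptions~\ref{as:random} and \ref{as:attack}.
\end{definition}

Our negative results hold for every realization of $\lR$. The threshold and the memory bounds therefore remain valid if one particular chain is fixed in advance.

\subsection{The Critical Ratio}

Let $b_{t}\triangleq A^{-t-1}B$. Then (\ref{eq:plant}) gives
\begin{align}
A^{-k}x(t_{0}+k)=x(t_{0})+\sum_{t=0}^{k-1}b_{t}u(t_{0}+t).\label{eq:voc}
\end{align}
For $v\in\mathbb{R}^{n}\setminus\{0\}$, define
\begin{align*}
N_{v}(k)\triangleq|\{t\in[0,k):v^{\T}b_{t}\neq0\}|,\quad a_{k}\triangleq\min_{v\neq0}N_{v}(k).
\end{align*}
With $v'\triangleq(A^{-k})^{\T}v\neq0$, we have
\begin{align}
N_{v}(k+j)=N_{v}(k)+N_{v'}(j).\label{eq:cocycle}
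\end{align}
Thus $a_{k+j}\geq a_{k}+a_{j}$, and by Fekete's lemma the limit
\begin{align*}
\rho^{*}\triangleq\lim_{k\to\infty}a_{k}/k\in[0,1]
\end{align*}
exists. We call the plant \emph{nonresonant} if it is controllable and no ratio of two distinct eigenvalues of $A$ is a root of unity.

\begin{lemma}\label{lem:nonres}
For a nonresonant plant, $a_{k}\geq k-c_{n}$, where $c_{n}$ depends only on $n$. In particular, $\rho^{*}=1$.
\end{lemma}

\begin{IEEEproof}
Schmidt \cite{schmidt} proved the following. If a complex linear recurrence sequence of order at most $n$ is not identically zero, its characteristic roots are nonzero, and no ratio of distinct roots is a root of unity, then it has at most $c_{n}$ zeros. By controllability, for each $v\neq0$ some entry of $v^{\T}b_{t}$ is such a sequence in $t$.
\end{IEEEproof}

\section{Time-Invariant Feedback Design}

We first reduce stabilization to a combinatorial property of the set of unjammed times. We then give a design for general plants and a more economical one for second-order plants.

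\subsection{Stability Analysis}

\begin{definition}
A finite nonempty set $T\subset\No$ is a \emph{reset pattern} of (\ref{eq:law}) if the following holds for all $t_{0}\geq M$ and all initial states. If the successful times in $[t_{0}-M,t_{0}+\max T]$ are exactly those in $t_{0}+T$, then $x(t_{0}+\max T+1)=0$.
\end{definition}

If the next $M$ exchanges also fail, then all of $\xi$ becomes zero, and it stays zero.

\begin{lemma}\label{lem:reset}
Suppose that every $S\subset\No$ of lower density at least $1-\rho$ contains infinitely many translates of some reset pattern. Then the feedback tolerates $\rho$. Moreover, under Assumptions~\ref{as:random} and \ref{as:attack}, almost surely $\Phi(t)=0$ for all large $t$.
\end{lemma}

\begin{IEEEproof}
By independence and Fubini's theorem, we may fix a path of $\lM$ for which $S\triangleq\{t:\lM(t)=0\}$ has lower density at least $1-\rho$. Choose a reset pattern $T$ and infinitely many $t_{0}>M$ with $t_{0}+T\subset S$ such that the intervals
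\begin{align}
[t_{0}-M,\;t_{0}+\max T+M]\label{eq:interval}
\end{align}
are disjoint. For each interval, consider the event that within it $\lR$ vanishes exactly on $t_{0}+T$. Given the earlier values of $\lR$, this event has probability at least $\vartheta^{\max T+2M+1}$. So almost surely one of these events occurs. The successful times in that interval are then exactly $t_{0}+T$, and $\Phi$ vanishes afterwards.
\end{IEEEproof}

\subsection{Feedback Design for General Plants}

The following is our main result on stabilization.

\begin{theorem}\label{thm:main}
Consider the plant (\ref{eq:plant}), where $A$ has no eigenvalue in the open unit disc and $B$ has full column rank. For every $\rho\in[0,\rho^{*})$ there is a feedback (\ref{eq:law}), depending only on $A$, $B$, and $\rho$, that tolerates $\rho$. Under Assumptions~\ref{as:random} and \ref{as:attack} it brings the state to zero in finite time almost surely. If the plant is nonresonant, this holds for every $\rho<1$ with
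\begin{align}
M\leq C_{n}(1-\rho)^{-4n-4},\label{eq:poly}
\end{align}
where $C_{n}$ depends only on $n$.
\end{theorem}

\begin{IEEEproof}
The proof has four steps. We find in each lightly jammed window some times from which the state can be read and some from which it can be steered. We then build a filter that connects two windows of the same type, show that the attacker cannot avoid such pairs of windows, and estimate the memory.

\emph{Step 1: Templates.} Let $\rho'\triangleq(\rho+\rho^{*})/2$, and choose $w$ with
\begin{align}
a_{w}>\rho'w+n^{3}.\label{eq:w}
\end{align}
Every real square matrix is similar to its transpose, so there is an invertible real $Q$ with $A^{\T}Q=QA$. Put $K\triangleq(QB)^{\T}$. Then
\begin{align}
(KA^{t})^{\T}=QA^{t}B=QA^{w}b_{w-1-t}.\label{eq:dual}
\end{align}
Call $Z\subset[0,w)$ \emph{steering} if the columns of the matrices $b_{t}$, $t\in Z$, span $\mathbb{R}^{n}$. Call it \emph{reading} if the rows of the matrices $KA^{t}$, $t\in Z$, span $\mathbb{R}^{n}$. A set that omits fewer than $a_{w}$ points of $[0,w)$ is steering, since otherwise some $v\neq0$ would have $N_{v}(w)<a_{w}$. Applying this to $w-1-Z$ and using (\ref{eq:dual}), we see that such a set is also reading.

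A \emph{template} is a pair $(X,Y)$ of subsets of $[0,w)$, each with at most $n$ elements, such that $X$ is reading, $Y$ is steering, and the differences $y-s$, $(s,y)\in X\times Y$, are distinct.

We claim that every $Z\subset[0,w)$ omitting at most $\rho'w$ points contains both sets of some template. Let $Y$ be a minimal steering subset of $Z$, so that $|Y|\leq n$. Build $X$ from the empty set, raising the rank of its rows with each new point. As long as $X$ is not reading, $|X|<n$, and so $Z\setminus(X+Y-Y)$ omits at most $\rho'w+n^{3}$ points. By (\ref{eq:w}) this set is reading, and hence one of its points raises the rank. Adding that point keeps the differences distinct. This proves the claim.

\emph{Step 2: The filter.} List the templates as $(X_{j},Y_{j})$, $j=1,\ldots,N$, where $N\leq w^{2n}$. Set
\begin{align*}
\alpha\triangleq\tfrac{1}{2}(1-\rho/\rho'),\qquad J\triangleq\lfloor N/\alpha\rfloor+1.
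\end{align*}
Let $q_{1}<\cdots<q_{N}$ be the first $N$ primes not less than $J$, and let $M\triangleq2wq_{N}J$. For $1\leq j\leq N$ and $1\leq i<J$, define
\begin{align*}
\Delta_{ji}\triangleq2wq_{j}i,\qquad T_{ji}\triangleq X_{j}\cup(\Delta_{ji}+Y_{j})\subset[0,M).
\end{align*}
Since $i<J\leq q_{1}$, the numbers $\Delta_{ji}$ are distinct multiples of $2w$. It follows that the lags
\begin{align*}
\Delta_{ji}+y-s,\qquad(s,y)\in X_{j}\times Y_{j},
\end{align*}
are distinct for distinct $(j,i,s,y)$. All of them lie in $(w,M)$.

Fix $(j,i)$ and drop these indices. Since $Y$ is steering, $X$ is reading, and $b_{\Delta+y}=A^{-\Delta}b_{y}$, there are matrices $E_{y}\in\mathbb{R}^{m\times n}$ and $F_{s}\in\mathbb{R}^{n\times m}$ with
\begin{align}
\sum_{y\in Y}b_{\Delta+y}E_{y}=I,\qquad\sum_{s\in X}F_{s}KA^{s}=I.\label{eq:inverses}
\end{align}
With $G\triangleq I+\sum_{t\in T}b_{t}KA^{t}$, set
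\begin{align}
H(\Delta+y-s)\triangleq-E_{y}GF_{s}.\label{eq:H}
\end{align}
Doing this for every $(j,i)$ assigns no lag twice. Let $H(d)\triangleq0$ at all other lags, and use the feedback
\begin{align*}
u(t)=(1-l(t))\Big[KA^{M}x(t-M)+\sum_{d=1}^{M}H(d)u(t-d)\Big].
\end{align*}
By (\ref{eq:recover}) it has the form (\ref{eq:law}).

We check that each $T=T_{ji}$ is a reset pattern. Suppose that the successful times in $[t_{0}-M,t_{0}+\max T]$ are exactly $t_{0}+T$, and write $z\triangleq x(t_{0})$. No input acts during $[t_{0}-M,t_{0})$, so $A^{M}x(t_{0}+t-M)=A^{t}z$ for $t\in T$. Differences within $X$ or within $Y$ are less than $w$, and $H$ vanishes there. Therefore, for $s\in X$ and $y\in Y$,
\begin{align*}
u(t_{0}+s)&=KA^{s}z,\\
u(t_{0}+\Delta+y)&=KA^{\Delta+y}z+\sum_{s\in X}H(\Delta+y-s)KA^{s}z\\
&=KA^{\Delta+y}z-E_{y}Gz,
\end{align*}
by (\ref{eq:inverses}) and (\ref{eq:H}). For $k=\max T+1$, the right-hand side of (\ref{eq:voc}) is now $Gz-\sum_{y}b_{\Delta+y}E_{y}Gz=0$.

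\emph{Step 3: The patterns cannot be avoided.} Let $S$ have lower density at least $1-\rho$. Call $r\in\No$ \emph{good} if $S$ omits at most $\rho'w$ points of $[rw,(r+1)w)$. The indices that are not good have upper density at most $\rho/\rho'=1-2\alpha$. So for all large $k$, at least $\alpha k$ indices $r<k$ are good. By Step~1, there is a $j$ for which
\begin{align*}
\mathcal{I}\triangleq\{r<k:rw+(X_{j}\cup Y_{j})\subset S\}
\end{align*}
has at least $\alpha k/N$ elements.

Cut $\No$ into consecutive blocks of length $2q_{j}J$, and split each block into $2q_{j}$ arithmetic progressions with $J$ terms and difference $2q_{j}$. At most $k/J+2q_{N}$ of these progressions meet $[0,k)$. Hence at least
\begin{align}
\frac{1}{J}\Big[\Big(\frac{\alpha}{N}-\frac{1}{J}\Big)k-2q_{N}\Big]\label{eq:count}
\end{align}
of them contain two elements $r<r+2q_{j}i$ of $\mathcal{I}$. Each gives a different $r$ with $rw+T_{ji}\subset S$. Since $J>N/\alpha$, the number (\ref{eq:count}) grows linearly in $k$. There are finitely many patterns, so one of them has infinitely many translates in $S$. Lemma~\ref{lem:reset} applies.

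\emph{Step 4: The memory.} Let the plant be nonresonant and $\epsilon\triangleq1-\rho$. By Lemma~\ref{lem:nonres}, $w=\lfloor2(c_{n}+n^{3})/\epsilon\rfloor+1$ satisfies (\ref{eq:w}). Also $\alpha\geq\epsilon/4$, so $J=O(\epsilon^{-2n-1})$. Since $N<J$, the prime $q_{N}$ is at most the $2J$th prime, which is $O(J\ln J)$. Thus $M=O(\epsilon^{-4n-3}\ln(2/\epsilon))$, with constants depending only on $n$. This gives (\ref{eq:poly}).
\end{IEEEproof}

\begin{remark}\label{rem:stable}
For a general plant, separate the modes with $|\lambda|\geq1$ from the others, and restrict the input so that the input matrix of the first part has full column rank. Apply Theorem~\ref{thm:main} to that part. The input is eventually zero, so the remaining modes decay. Proposition~\ref{prop:converse} below applies to the same part. The threshold of a general plant is therefore the number $\rho^{*}$ of its unstable part.
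\end{remark}

\begin{remark}
In the setting of Theorem~\ref{thm:main}, stability does not require the cancellations to be exact. Fix $\vartheta$. By (\ref{eq:count}), we can select disjoint intervals (\ref{eq:interval}) whose number in $[0,k)$ grows linearly, at a rate independent of the attack. By the strong law for bounded martingale differences, almost surely at least $ck$ of them carry the required losses for all large $k$, where $c>0$ is again independent of the attack. Now perturb $A$, $B$, and the gains. The one-step matrices have norm at most some $C\geq1$. The product over each of the $ck$ intervals has norm at most some $\eta$, which tends to zero with the perturbation. Hence $\|\Phi(k)\|\leq(C\eta^{c})^{k}$ for large $k$, and all sufficiently small perturbations preserve stability.
\end{remark}

\subsection{Nearly Linear Memory for Second-Order Plants}

We call (\ref{eq:plant}) a \emph{spiral plant} if $n=2$, $m=1$, and $A$ has eigenvalues $\gamma e^{\pm\mathrm{i}\omega}$ with $\gamma>1$ and $\omega/\pi$ irrational. Spiral plants are nonresonant. Let $R_{\psi}$ denote rotation by $\psi$. Scaled rotations commute with $R_{\omega}$ and act transitively on nonzero vectors, so we may choose coordinates in which
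\begin{align}
A=\gamma R_{\omega},\qquad A^{-1}B=e_{1}.\label{eq:normal}
\end{align}

In Theorem~\ref{thm:main}, each pattern fits within the memory and has its own coefficients. The next design uses patterns that are much longer than the memory. The direction of the plant state carries the information between their parts.

\begin{theorem}\label{thm:spiral}
There is an absolute constant $C$ such that, for every spiral plant and every $\epsilon\in(0,1)$, some feedback (\ref{eq:law}) with $M\leq C\epsilon^{-1}\ln^{2}(2/\epsilon)$ tolerates the ratio $1-\epsilon$.
\end{theorem}

\begin{IEEEproof}
Choose $M$ of the stated size so that $\epsilon M\geq12h^{2}$, where $h\triangleq\lceil8\log_{2}M\rceil+9$. By Lemma~\ref{lem:color} in the Appendix, the lags $1,\ldots,M$ can be colored red and blue so that no $2h^{2}$ points of $[0,M)$ have all their differences of one color. Define
\begin{align*}
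f(d)\triangleq\begin{cases}
\dfrac{1}{2\cos\omega d}, & d\text{ red},\\[2ex]
-\dfrac{\cos2\omega d}{2\sin\omega d\,\sin2\omega d}, & d\text{ blue}.
\end{cases}
\end{align*}
The denominators are nonzero because $\omega/\pi$ is irrational. In the coordinates (\ref{eq:normal}), we use
\begin{align*}
u(t)=(1-l(t))\Big[-2e_{1}^{\T}x(t)+\sum_{d=1}^{M}\gamma^{d}f(d)u(t-d)\Big].
\end{align*}

\emph{Step 1: Single successes and pairs.} Let $z(t)\triangleq A^{-t}x(t)$, $\nu(t)\triangleq\gamma^{-t}u(t)$, and $\hat{b}_{t}\triangleq R_{-\omega t}e_{1}$. Then $z(t+1)=z(t)+\hat{b}_{t}\nu(t)$, and at successful times
\begin{align*}
\nu(t)=-2\hat{b}_{t}^{\T}z(t)+\sum_{d=1}^{M}f(d)\nu(t-d).
\end{align*}
Let $L_{s}$ be the line spanned by $\hat{b}_{s}$, $s\in\mathbb{Z}$. A success at time $t$ that follows $M$ failures applies the reflection $\Pi_{t}\triangleq I-2\hat{b}_{t}\hat{b}_{t}^{\T}$ to $z$. This reflection satisfies
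\begin{align}
\Pi_{t}L_{s}=L_{2t-s},\qquad\Pi_{t}L_{s}^{\perp}=L_{2t-s}^{\perp}.\label{eq:reflect}
\end{align}
Suppose that the next success is at time $t+d$, with $d\leq M$. Since $\nu(t)=2\hat{b}_{t}^{\T}\Pi_{t}z(t)$ and $\Pi_{t+d}\hat{b}_{t+d}=-\hat{b}_{t+d}$, the pair applies
\begin{align*}
\Gamma_{t,d}\triangleq\Pi_{t+d}\big(I-2f(d)\hat{b}_{t+d}\hat{b}_{t}^{\T}\big)\Pi_{t}.
\end{align*}

For red $d$, the middle factor is the projection onto $L_{t}^{\perp}$ along $L_{t+d}$. By (\ref{eq:reflect}),
\begin{align}
\Gamma_{t,d}\mathbb{R}^{2}=L_{t+2d}^{\perp},\qquad\Gamma_{t,d}L_{t-d}=\{0\}.\label{eq:red}
\end{align}

For blue $d$, rotate the coordinates so that $\hat{b}_{t}=(1,0)^{\T}$ and $\hat{b}_{t+d}=(\cos\phi,\sin\phi)^{\T}$, where $\phi=-\omega d$. The line $L_{t+2d}^{\perp}$ is spanned by $(-\sin2\phi,\cos2\phi)^{\T}$. The image of this vector under the middle factor has second coordinate $\cos2\phi+2f(d)\sin\phi\sin2\phi=0$, so it lies in $L_{t}$. By (\ref{eq:reflect}),
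\begin{align}
\Gamma_{t,d}L_{t-2d}^{\perp}\subset L_{t+2d}.\label{eq:blue}
\end{align}

\emph{Step 2: Reset patterns.} Let $d_{0},d_{1}$ be red, let $d_{2}$ be blue, and let $g>2M$. We claim that the eleven times in the following table form a reset pattern. By time invariance, we may measure time from the first of them. Successes in different rows are more than $M$ steps apart, so (\ref{eq:reflect})--(\ref{eq:blue}) apply row by row.
\begin{align*}
\begin{array}{l|l|l}
\text{Successful times} & \text{Action} & z\text{ then lies in}\\ \hline
0,\;d_{1} & \text{red pair} & L_{2d_{1}}^{\perp}\\
g+d_{1} & \text{reflection} & L_{2g}^{\perp}\\
2g+d_{2} & \text{reflection} & L_{2g+2d_{2}}^{\perp}\\
3g & \text{reflection} & L_{4g-2d_{2}}^{\perp}\\
4g,\;4g+d_{2} & \text{blue pair} & L_{4g+2d_{2}}\\
5g+d_{2} & \text{reflection} & L_{6g}\\
7g-d_{0} & \text{reflection} & L_{8g-2d_{0}}\\
8g-d_{0},\;8g & \text{red pair} & \{0\}
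\end{array}
\end{align*}
The last row proves the claim.

\emph{Step 3: The patterns cannot be avoided.} Let $S$ have lower density at least $\epsilon$. Call $a\in S$ an \emph{anchor of type} $(d_{0},d_{1},d_{2})$ if $d_{0},d_{1}$ are red, $d_{2}$ is blue, and $a-d_{0},a+d_{1},a+d_{2}\in S$.

The sets $Z_{r}\triangleq S\cap[rM,(r+1)M)$ have at least $\epsilon M/2\geq6h^{2}$ points for a set of indices $r$ of positive lower density. Consider such a $Z_{r}$. Its points with no red difference to a smaller point of $Z_{r}$ have only blue differences among themselves, so there are fewer than $2h^{2}$ of them. The same bound holds for the points with no red difference to a larger point, and for those with no blue difference to a larger point. Hence $Z_{r}$ contains an anchor.

There are finitely many types. So the anchors of some fixed type in some fixed residue class modulo $2M+1$ form a set $\mathcal{I}$ of upper density $\sigma>0$. By Szemer\'edi's theorem \cite{szemeredi}, there is a length $\Lambda$ such that any $\sigma\Lambda/2$ or more points in an interval of length $\Lambda$ include a nonconstant nine-term arithmetic progression. Infinitely many of the intervals $[r\Lambda,(r+1)\Lambda)$ contain that many points of $\mathcal{I}$. Thus there is one $g\in[1,\Lambda]$ such that $a,a+g,\ldots,a+8g\in\mathcal{I}$ for infinitely many $a$. This $g$ is a multiple of $2M+1$. For each such $a$, the set $S$ contains the translate by $a$ of the pattern in Step~2. Lemma~\ref{lem:reset} completes the proof.
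\end{IEEEproof}

\section{Limits Imposed by the Attacker}

We now show that the threshold in Theorem~\ref{thm:main} cannot be raised, that the memory in Theorem~\ref{thm:spiral} is optimal up to its logarithmic factor, and that both the random losses and their independence from the attack are needed.

\subsection{Optimality of the Threshold}

\begin{proposition}\label{prop:converse}
There are a periodic attack of ratio at most $\rho^{*}$ and an initial state from which $x(t)$ does not tend to zero, whatever the random losses and whatever inputs are applied at the successful times.
\end{proposition}

\begin{IEEEproof}
We first find $v\neq0$ with $N_{v}(k)\leq\rho^{*}k$ for all $k$. Let $V_{h}$ be the set of unit vectors satisfying this for all $k\leq h$. These sets are nested, and they are closed because $N_{v}(k)$ is lower semicontinuous in $v$. Suppose that $V_{h}$ is empty. Let $\rho''$ be the least fraction above $\rho^{*}$ with denominator at most $h$. Then each $v\neq0$ has some $k\in[1,h]$ with $N_{v}(k)\geq\rho''k$. Repeated use of (\ref{eq:cocycle}) gives $a_{k}\geq\rho''(k-h)$ for all $k$, a contradiction. By compactness, some $v$ belongs to every $V_{h}$.

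We continue as in \cite{jungers}. By the Skolem--Mahler--Lech theorem \cite{lech}, the zero set of a real linear recurrence sequence is eventually periodic. So there are $P$, $t_{1}$, and a set $\mathcal{R}$ of residues modulo $P$ such that, for $t\geq t_{1}$, we have $v^{\T}b_{t}=0$ exactly when $t\bmod P\in\mathcal{R}$. By the choice of $v$, $1-|\mathcal{R}|/P\leq\rho^{*}$.

The vectors $y\in\mathbb{C}^{n}$ with $y^{\T}b_{t}=0$ for all such $t$ form a nonzero subspace that is invariant under $(A^{-P})^{\T}$. It contains some $y\neq0$ with $y^{\T}A^{P}=\mu y^{\T}$, where $|\mu|\geq1$. For this vector, $y^{\T}b_{t}=0$ for all $t\geq0$ with $t\bmod P\in\mathcal{R}$. Jam all other times. Then (\ref{eq:voc}) gives $y^{\T}x(kP)=\mu^{k}y^{\T}x(0)$, and any $x(0)$ with $y^{\T}x(0)\neq0$ proves the claim.
\end{IEEEproof}

\subsection{Lower Bound on Memory}

An attacker who keeps the successes more than $M$ steps apart reduces (\ref{eq:law}) to a static gain. It remains to defeat that gain without knowing which packets will be lost at random.

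\begin{theorem}\label{thm:lower}
Consider a spiral plant and any feedback (\ref{eq:law}). Let $q>M$ be an integer with $\gamma^{q}>6$. Then there is a deterministic attack of ratio $1-1/(8q)$ under which $\|\Phi(t)\|\to\infty$ for every realization of the random losses.
\end{theorem}

\begin{IEEEproof}
We use the coordinates (\ref{eq:normal}). The attacker will leave only positive multiples of $q$ unjammed. At a successful time $t$ we then have $x(t-j)=A^{-j}x(t)$ for $j\leq M$, and so $x(t+1)=A\Pi x(t)$, where
\begin{align*}
\Pi\triangleq I+e_{1}\sum_{j=0}^{M}K_{j}A^{-j}=\begin{bmatrix}\delta&a\\0&1\end{bmatrix}
\end{align*}
for some $\delta,a\in\mathbb{R}$. Changing the sign of the second coordinate changes the signs of $a$ and $\omega$. We may therefore assume that $a=\cot\eta$ with $\eta\in(0,\pi/2]$.

Let $N\triangleq\lfloor\pi/(2\eta)\rfloor$, so that $1/4<N\eta/\pi\leq1/2$. The attacker jams all times outside
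\begin{align*}
S\triangleq\big\{t\in\{q,2q,\ldots\}:(N\omega t/\pi)\bmod1\in[0,\tfrac{1}{8})\big\}.
\end{align*}
By equidistribution, $S$ has density $1/(8q)$. If $d$ is a difference of two elements of $S$, then $N\omega d/\pi$ is within $1/8$ of an integer. Hence
\begin{align*}
\operatorname{dist}\Big(\frac{N(\eta+\omega d)}{\pi},\mathbb{Z}\Big)\geq\frac{N\eta}{\pi}-\frac{1}{8}\geq\frac{N\eta}{2\pi}.
\end{align*}
Since $\operatorname{dist}(Ns,\mathbb{Z})\leq N\operatorname{dist}(s,\mathbb{Z})$ for real $s$, we obtain
\begin{align}
\operatorname{dist}(\eta+\omega d,\pi\mathbb{Z})\geq\eta/2.\label{eq:avoid}
\end{align}

Fix any realization. The map from $x(0)$ to $\gamma^{-t}x(t)$ is a product of rotations and $j\leq t/q$ factors $\Pi$. We show that its norm is at least $6^{-j}$. This suffices, because $\gamma^{t}6^{-t/q}\to\infty$.

If $|\delta|>1/25$, the norm is at least the square root of the absolute determinant, and hence at least $5^{-j}$.

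Now let $|\delta|\leq1/25$. Call a nonzero vector \emph{safe} if its angle $\psi$ satisfies $\operatorname{dist}(\psi,\pi\mathbb{Z})\geq\eta/4$. For a safe vector, $|\cot\psi|\leq4/\eta$. Its image under $\Pi$ has an angle $\psi^{+}\in(0,\pi)$, taken modulo $\pi$, with
\begin{align*}
|\cot\psi^{+}-\cot\eta|=|\delta\cot\psi|\leq\frac{4}{25\eta}.
\end{align*}
On $[3\eta/4,5\eta/4]$ the derivative of the cotangent has modulus at least $16/(25\eta^{2})$. By monotonicity, it follows that $|\psi^{+}-\eta|\leq\eta/4$. Then (\ref{eq:avoid}) shows that the state is safe again at the next success.

Since $\Pi$ preserves the second coordinate, it multiplies the length of a safe vector by
\begin{align*}
\frac{|\sin\psi|}{\sin\psi^{+}}\geq\frac{\sin(\eta/4)}{5\eta/4}\geq\frac{1}{6}.
\end{align*}
Applying the product to a vector that is parallel to $e_{2}$ at the first success gives the required bound.
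\end{IEEEproof}

\begin{corollary}\label{cor:memory}
For a spiral plant, let $q_{0}$ be the least integer with $\gamma^{q_{0}}>6$, and let $M(\epsilon)$ be the least memory of a feedback (\ref{eq:law}) that tolerates $1-\epsilon$. For $0<\epsilon\leq1/(8q_{0})$,
\begin{align*}
\frac{1}{8\epsilon}-1<M(\epsilon)\leq\frac{C}{\epsilon}\ln^{2}\frac{2}{\epsilon}.
\end{align*}
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{thm:lower} with $q=\max\{M(\epsilon)+1,q_{0}\}$ forces $q>1/(8\epsilon)\geq q_{0}$, which gives the lower bound. The upper bound is Theorem~\ref{thm:spiral}.
\end{IEEEproof}

In particular, no single feedback (\ref{eq:law}) for a spiral plant tolerates every ratio below one.

\subsection{The Roles of Randomness and Independence}

The next elementary attack works when the attacker can observe or predict the state.

\begin{proposition}\label{prop:clean}
Let $m=1$, let $(A_{0},B)$ be controllable with $A_{0}$ invertible, and let $W\triangleq[A_{0}^{n-1}B,\ldots,A_{0}B,B]$. Suppose that $A=\gamma A_{0}$, where $\gamma>0$ and
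\begin{align}
\gamma^{n}>\|W^{-1}A_{0}^{-n}W\|_{\infty}.\label{eq:strong}
\end{align}
Consider any control law and any $x(0)\neq0$. An attacker who reads $x(kn)$ and jams one step of each block $[kn,(k+1)n)$ can force $\|x(kn)\|\to\infty$, whatever the random losses. If there are no random losses and the control law is deterministic, a fixed sequence of ratio $1/n$ achieves this.
\end{proposition}

\begin{IEEEproof}
Let $y_{k}\triangleq W^{-1}x(kn)$ and $D\triangleq W^{-1}A^{n}W$. Then
\begin{align*}
y_{k+1}=Dy_{k}+\sum_{i=1}^{n}\gamma^{n-i}u(kn+i-1)e_{i}.
\end{align*}
The attacker jams the time $kn+i-1$ for an index $i$ maximizing $|(Dy_{k})_{i}|$. It follows that
\begin{align*}
\|y_{k+1}\|_{\infty}\geq\|Dy_{k}\|_{\infty}\geq\|y_{k}\|_{\infty}/\|D^{-1}\|_{\infty},
\end{align*}
and $\|D^{-1}\|_{\infty}<1$ by (\ref{eq:strong}). In the deterministic case the whole attack can be computed from the initial state.
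\end{IEEEproof}

Without random losses, a deadbeat gain withstands every ratio below $1/n$, since such an attack leaves $n$ consecutive steps unjammed. Now consider a nonresonant plant satisfying (\ref{eq:strong}), with Bernoulli losses of probability $p$. The threshold of deterministic feedback against independent attacks is $1/n$ at $p=0$, and it is $1$ for every $p\in(0,1)$. Against the dependent attacks of \cite[Prop.~2.5]{cih}, it is at most $1/n$ for every $p$.

\begin{remark}\label{rem:lmi}
We can also quantify the gap to \cite[Thm.~3.5]{cih} for any plant (\ref{eq:plant}) with $m<n$. Applied to the augmented state, that theorem asks for a positive-definite quadratic function $V(\xi)$ that is multiplied by at most $\beta<1$ at a success and by at most $\varphi\geq1$ at a failure. It further requires $(1-\bar{\rho})\ln\beta+\bar{\rho}\ln\varphi<0$, where $\bar{\rho}$ bounds the overall failure ratio.

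Minimize $V$ over the past states to obtain a squared Euclidean norm on $\mathbb{R}^{n}$. In this norm, $Ax$ has length at most $\sqrt{\varphi}$ and distance at most $\sqrt{\beta}$ from the range of $B$, for every unit vector $x$. In an orthonormal basis adapted to that range, $m$ rows of $A$ thus have length at most $\sqrt{\varphi}$, and the others at most $\sqrt{\beta}$. Hadamard's inequality gives $1\leq(\det A)^{2}\leq\varphi^{m}\beta^{n-m}$. Hence $\bar{\rho}<m/n$, whatever the memory.
\end{remark}

\section{Numerical Examples}

\subsubsection*{A) Example 1}

The first example of \cite{cih} has
\begin{align*}
A=\begin{bmatrix}1&0.1\\-0.5&1.1\end{bmatrix},\qquad B=\begin{bmatrix}0.1\\1.2\end{bmatrix},
\end{align*}
with $p_{1}=0.23$ and $p_{0}=0.8$. Stability is certified there for independent attacks of ratio $0.21$. By Remark~\ref{rem:lmi}, the method requires $0.23+0.8\rho<1/2$, that is, $\rho<0.3375$.

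Here $\gamma^{2}=1.15$ and $2\cos2\omega=211/115$. The latter is not an algebraic integer, so $\omega/\pi$ is irrational and the plant is spiral. On the same channel, every ratio below $1$ can therefore be tolerated. Since $q_{0}=26$, Corollary~\ref{cor:memory} shows that the ratio $0.999$ requires $M\geq125$.

\subsubsection*{B) Example 2}

The benefit of random losses can already be seen with a short filter. Let
\begin{align*}
A=\begin{bmatrix}2&-1\\1&2\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}.
\end{align*}
With $\gamma=\sqrt{5}$, the right-hand side of (\ref{eq:strong}) is $4/\sqrt{5}+11/5<5$. So without random losses, no deterministic controller withstands the ratio $1/2$.

Take the deadbeat gain $K=[-4,\,-3]$ and the feedback of memory $6$
\begin{align*}
u(t)=(1-l(t))\big[&Kx(t)+\tfrac{25}{16}u(t-2)\\
&+\tfrac{1375}{256}u(t-4)+\tfrac{25625}{4096}u(t-6)\big].
\end{align*}
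The set $\{0,1\}$ is a reset pattern, since $(A+BK)^{2}=0$. So is $\{0,2,4,6\}$. Indeed, starting from $e_{1}$ and $e_{2}$, the four inputs are
\begin{align*}
\big(-4,\tfrac{55}{4},-\tfrac{125}{4},0\big)\quad\text{and}\quad\big(-3,\tfrac{565}{16},-\tfrac{875}{8},\tfrac{3125}{16}\big),
\end{align*}
respectively, and in both cases the state is zero after seven steps.

Suppose that a set contains only finitely many translates of these two patterns. Then its gaps are eventually at least $2$, and no three successive gaps equal $2$. Its upper density is thus at most $3/7$. By Lemma~\ref{lem:reset}, this feedback tolerates every ratio below $4/7$ on any channel satisfying Assumption~\ref{as:random}.

\section{Conclusion}

We determined how far the guarantee of \cite{cih} for independent random and malicious losses can be improved when a packet is sent at every step and the actuator is unchanged. Time-invariant linear feedback with finite memory tolerates every jamming ratio below $\rho^{*}$, which equals one for nonresonant plants, and no controller tolerates $\rho^{*}$. For spiral plants, the memory needed at the ratio $1-\epsilon$ is of order $1/\epsilon$ up to a squared logarithm.

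Two questions remain open. One is whether a logarithmic factor is necessary in Corollary~\ref{cor:memory}. The other is whether the exponent of the least memory must grow with the plant order, as it does in our bound (\ref{eq:poly}).

\appendix

Lemma~\ref{lem:color} is a version of a known bound on cliques in random Cayley graphs (see \cite{alon}). We include a proof for completeness.

\begin{aplemma}\label{lem:color}
Let $M\geq1$ and $h\triangleq\lceil8\log_{2}M\rceil+9$. There is a two-coloring of $\{1,\ldots,M\}$ such that every $Z\subset[0,M)$ with $|Z|\geq2h^{2}$ has positive differences of both colors.
\end{aplemma}

\begin{IEEEproof}
We first show that $Z$ contains $h$ points with at least $h(h-1)/8$ distinct positive differences. Suppose that $z_{1},\ldots,z_{j}$ have been chosen, where $1\leq j<h$, and let $D$ be the set of their positive differences. At most $2j|D|\leq j^{2}(j-1)$ pairs $(z,i)$ satisfy $|z-z_{i}|\in D$. More than $2j(j-1)$ points of $Z$ remain, so for one of them this happens for at most $j/2$ indices $i$. Each distance from this point occurs at most twice, so adding it creates at least $j/4$ new differences. Summing over $j$ gives the claim.

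Now color the numbers $1,\ldots,M$ independently and uniformly. The probability that some $h$ points of $[0,M)$ with at least $h(h-1)/8$ distinct positive differences have them all of one color is at most
\begin{align*}
2M^{h}2^{-h(h-1)/8}\leq2^{1-h}<1.
\end{align*}
Any coloring outside this event has the required property.
\end{IEEEproof}

\end{document}
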